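\documentclass[pra,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\noindent\emph{Proof.\ }}{\hfill$\Box$\vskip 0.5\baselineskip}

\begin{document}

\title{Which secret correlations activate the secret key fraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution shared by two honest parties and an eavesdropper activates another one if it raises the fraction of perfect key that can be filtered from a single copy of the latter. Masanes and Winter asked whether, for one-bit keys, every distribution with positive secrecy cost can do this. If so, their non-distillability criterion could never detect bound information. We determine exactly which finite distributions activate, for every key size. For each fixed key size the answer to their question is negative. In particular, we give a $3\times3\times4$ distribution with bound information which their linear program detects, and we characterize all distributions that it detects. The answer becomes positive when the key size may depend on the distribution. For any distribution with positive secrecy cost, $O(\log(1/\epsilon))$ copies raise the perfect-key fraction of a suitable second distribution from at most $\epsilon$ to at least $1-\epsilon$, provided that the key is long enough.
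\end{abstract}

\maketitle

\section{Introduction}

In the model of Maurer~\cite{maurer} and of Ahlswede and Csisz\'ar~\cite{AC}, Alice and Bob try to obtain a secret key by public discussion, starting from samples of a distribution that they share with an eavesdropper, Eve. The converse task, creating the distribution from secret bits, defines its secrecy cost~\cite{RW}. Guided by bound entanglement~\cite{HHH98}, Gisin and Wolf~\cite{GW} conjectured that some distributions contain secrecy and yet yield no key. They called this \emph{bound information}.

\medskip

Bound information was first found for three honest parties~\cite{ACM}. The bipartite case was settled in 2026 by Pauwels, Gisin and Renner~\cite{PGR}; see also~\cite{SBE}. In their example there is a variable $J$ that makes Alice and Bob independent. Eve cannot simulate $J$, but her observation is less noisy than $J$, and this is enough for the key rate to vanish~\cite{GA,GGK}. They close by asking whether bound information can be activated.

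\medskip

For quantum states the corresponding question has a simple answer. Bound entanglement can improve the fidelity that is reachable by filtering one copy of another state~\cite{HHH99}, and Masanes proved that every entangled state can do so~\cite{masanes}. Masanes and Winter~\cite{MW} carried this idea over to secrecy, with the secret bit fraction of Jones and Masanes~\cite{JM} in place of the fidelity. They showed that every distillable distribution raises the secret bit fraction of some other distribution, and they built a linear program that can certify the absence of this effect. This left two possibilities. Either their program detects some bound information, or every distribution with positive cost is useful, as in the quantum case. The existence of bound information does not decide between them. In fact, we will see that the program misses the example of~\cite{PGR}.

\medskip

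Here we solve this problem for keys with any number $k$ of values. A distribution fails to activate precisely when there is a variable $J$ that makes Alice and Bob independent, such that Eve can simulate \emph{each $k$-valued function of $J$} (Theorem 6). For $k=2$ these are exactly the distributions that the linear program detects (Corollary 7). No number of copies of them reduces the statistical distance between an agreed key and an ideal one (Lemma 8). Some of them have positive cost, so the criterion does detect bound information, and the analogy with entanglement fails. Moreover, the classes obtained for different $k$ are all different (Theorem 9).

\medskip

The analogy returns when long keys are allowed. Every distribution with positive cost activates for some $k$, and with a few copies the effect can be made nearly as large as possible (Theorem 11). Thus positive secrecy cost is equivalent to usefulness in an extraction task, although no single key size reveals it for all distributions.

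\section{Notation}

All alphabets are finite, and $[k]=\{1,\ldots,k\}$ with $k\geq2$. A distribution $P(x,y,e)$ of Alice, Bob and Eve need not be normalized. We regard it as a family of non-negative matrices $P_e(x,y)$, called \emph{slices}. For real matrices we write $\ip{L}{M}=\sum_{x,y}L(x,y)M(x,y)$ and $|M|=\sum_{x,y}|M(x,y)|$. The all-ones matrix is $\mathbf 1$, and minima of matrices are taken entry by entry. A \emph{product} is a matrix $(\alpha\otimes\beta)(x,y)=\alpha(x)\beta(y)$ with $\alpha,\beta\geq0$.

\medskip

The letter $G$ denotes the distribution under study. It is normalized, its alphabets are $X,Y,E$, its slices are non-zero, and $G_{AB}=\sum_eG_e$. We call $G$ \emph{free} if there is a channel $t(j|e)$ such that every matrix $\sum_et(j|e)G_e$ is a product. A free distribution can be created by public discussion, so its secrecy cost is zero. Conversely, the cost is at least the intrinsic information $\inf_t I(X;Y|J)$~\cite{RW}, and this infimum is attained~\cite{CRW}. Hence $G$ has positive secrecy cost if and only if it is not free.

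\medskip

A \emph{filter} with $k$ outputs consists of non-negative functions $f_c(x)$ and $g_c(y)$, for $c\in[k]$. It turns $P$ into
\[
 P'(c,c',e)=\sum_{x,y}f_c(x)\,g_{c'}(y)\,P(x,y,e).
\]
One filter, introduced in~\cite{MW}, plays a special role. Suppose that $Q$ gives Alice $(a,x')\in[k]\times X$ and gives Bob $(b,y')\in[k]\times Y$. The \emph{matching filter} $\U$ acts on $Q\otimes G$. Alice accepts if $x'$ equals her sample $x$ of $G$, and outputs $a$. Bob accepts if $y'=y$, and outputs $b$.

\section{Preliminary results}

{\bf Definition 1 (secret key fraction).} If the honest parties' alphabets in $P$ are both $[k]$, let
\begin{equation}
 \lambda_k[P]=\frac NT,\qquad N=k\sum_e\min_cP(c,c,e),\qquad T=\sum_{c,c',e}P(c,c',e).
\end{equation}
For arbitrary $P$, let $\Lambda_k[P]$ be the supremum of $\lambda_k$ over all non-zero outputs of filters applied to $P$.

\medskip

Thus $\lambda_k$ is the largest weight that a perfect key (uniform, shared and independent of Eve) can have in a convex decomposition of $P/T$. For $k=2$ these are the quantities $\lambda$ and $\Lambda$ of~\cite{JM,MW}. Constant filters give $\Lambda_k\geq1/k$. Interactive discussion with post-selection does not increase $\Lambda_k$, because each transcript defines a filter, and $N$ and $T$ add up over transcripts.

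\medskip

{\bf Definition 2.} We say that $G$ is \emph{$k$-free} if there is a finite decomposition $G_{AB}=\sum_j\mu_j$ into products with the following property. For every function $\varphi$ from the indices $j$ to $[k]$, there is a channel $t(c|e)$ such that
\begin{equation}\label{sim}
 \sum_et(c|e)\,G_e=\sum_{j:\,\varphi(j)=c}\mu_j\qquad\text{for all }c\in[k].
\end{equation}

\medskip

The index $j$ is the variable $J$ of the Introduction. A free distribution is $k$-free for all $k$, and a $(k+1)$-free distribution is $k$-free. By choosing a function $\varphi$ that singles out $j$, we see that each $\mu_j$ is a non-negative combination of slices. For a fixed decomposition, (\ref{sim}) is Blackwell's comparison of experiments for $k$-decision problems~\cite{blackwell,BR}, and part (a) of the next lemma belongs to that theory.

\medskip

{\bf Lemma 3.} (a) If $G$ is $k$-free with decomposition $(\mu_j)$, then for all real matrices $L_1,\ldots,L_k$,
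\begin{equation}\label{dom}
 \sum_e\min_c\ip{L_c}{G_e}\leq\sum_j\min_c\ip{L_c}{\mu_j}.
\end{equation}
(b) If $G$ is not $k$-free, there are $\gamma>0$ and finitely many real matrices $L_{ic}$ such that the function
\begin{equation}\label{omega}
 \Omega(M)=\sum_{i=1}^r\min_{c\in[k]}\ip{L_{ic}}{M}
\end{equation}
satisfies
\begin{equation}\label{wit}
 \Omega(\mu)\leq-\gamma|\mu|\quad\text{for every product }\mu,\qquad \sum_e\Omega(G_e)\geq\gamma .
\end{equation}

\medskip

\begin{pf}
As $t$ ranges over channels, the $k$-tuples on the left of (\ref{sim}) fill a polytope $\mathcal P$. Denote the tuple on the right by $\mu^\varphi$. Consider the linear form $\sum_c\ip{L_c}{M_c}$ on tuples $(M_c)$. Its minimum over $\mathcal P$ is the left side of (\ref{dom}), and its minimum over the tuples $\mu^\varphi$ is the right side. This proves (a).

For (b), write $\mathcal P$ as an intersection of finitely many supporting half-spaces $\sum_c\ip{L'_{ic}}{M_c}\geq b_i$, with $i=1,\ldots,r'$. Put $\omega_i(M)=\min_c\ip{L'_{ic}}{M}$, so that $b_i=\sum_e\omega_i(G_e)$. A finite family of products has all its tuples $\mu^\varphi$ in $\mathcal P$ if and only if $\sum_j\omega_i(\mu_j)\geq b_i$ for all $i$. In that case $\sum_j\mu_j=G_{AB}$ holds automatically. Let $\mathcal K\subset\mathbb R^{r'}$ be the convex hull of the vectors $\omega(\mu)$, where $\mu$ ranges over normalized products. This set is compact, and by homogeneity
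\begin{equation}\label{member}
 G\text{ is $k$-free}\iff b\in\mathcal K-\mathbb R_+^{r'} .
\end{equation}
If $G$ is not $k$-free, we can strictly separate $b$ from this closed convex set. We obtain $s\in\mathbb R_+^{r'}$, $\kappa\in\mathbb R$ and $\gamma>0$ with $s\cdot\omega(\mu)\leq\kappa-\gamma$ for all normalized products, and $s\cdot b\geq\kappa+\gamma$. Take $\Omega(M)=s\cdot\omega(M)-\kappa\ip{\mathbf 1}{M}$. This has the form (\ref{omega}), since the last term is a minimum of $k$ equal linear forms.
\end{pf}

\medskip

{\bf Lemma 4.} A $k$-free distribution $G$ is free in each of the following cases:

(a) the linear span of its slices contains at most $k$ non-zero products, up to scalar multiples;

(b) $k\geq2^{|E|}$.

\medskip

\begin{pf}
Let $(\mu_j)$ be as in Definition 2. In case (a), let $\varphi$ group together the $\mu_j$ that are proportional. Then all right sides of (\ref{sim}) are products, so $G$ is free.

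In case (b), consider the non-empty polytopes $\mathcal T_j=\{t\in\mathbb R_+^E:\sum_et_eG_e=\mu_j\}$. If $\sum_j\mathcal T_j$ contains the all-ones vector, then $G$ is free. Otherwise there is $s\in\mathbb R^E$ such that
\begin{equation}\label{sep}
 \sum_js\cdot t^j>\sum_es_e,
\end{equation}
where $t^j$ minimizes $s\cdot t$ over $\mathcal T_j$. Linear programming duality gives a matrix $L^j$ with $\ip{L^j}{G_e}\leq s_e$ for all $e$, and with equality on the support of $t^j$. One matrix serves all $j$ with the same support, and there are at most $2^{|E|}$ supports. Hence there are a function $\varphi$ into $[k]$ and matrices $L_c$ such that $\ip{L_c}{G_e}\leq s_e$ and $\ip{L_{\varphi(j)}}{\mu_j}=s\cdot t^j$. The channel in (\ref{sim}) then gives
\[
 \sum_js\cdot t^j=\sum_{c,e}t(c|e)\ip{L_c}{G_e}\leq\sum_es_e ,
\]
which contradicts (\ref{sep}).
\end{pf}

\medskip

To turn the witness $\Omega$ into an activation we must bound $\Lambda_k$, which is a supremum over all filters. The next lemma provides the necessary control. We remove from a filter the part that is common to all outputs. What remains is close to a product with a single output, with an error bounded by the weight $D$ that the filter wastes on disagreements.

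\medskip

{\bf Lemma 5.} Given a filter with $k$ outputs, define
\[
 u_c=f_c\otimes g_c,\qquad m=\min_cu_c,\qquad v_c=u_c-m,\qquad w=\Big(\sum_cf_c\Big)\otimes\Big(\sum_cg_c\Big),
\]
and $D=|w|-k^2|m|-\sum_c|v_c|$. Then $D\geq0$, and there are an output $c_*$ and a product $\mu$, possibly zero, such that
\begin{equation}\label{round}
 \sum_c|v_c-\delta_{cc_*}\mu|\leq kD .
\end{equation}

\medskip

\begin{pf}
The case $w=0$ is trivial. Otherwise we rescale so that $\alpha_c=\sum_xf_c(x)$ and $\beta_c=\sum_yg_c(y)$ are probability vectors. Put $s_c=\sqrt{\alpha_c\beta_c}$, $s=\min_cs_c$ and $A=\sum_cs_c^2$. Then $|u_c|=s_c^2$, $\sum_cs_c\leq1$, and $\rho=s^2-|m|\geq0$. We have
\[
 \sum_c|v_c|=A-ks^2+k\rho,\qquad D=D_0+k(k-1)\rho,\qquad D_0=1-A-k(k-1)s^2 .
\]
Since $1\geq(\sum_cs_c)^2$,
\[
 D_0\geq\sum_{c\neq c'}(s_cs_{c'}-s^2)\geq2s\sum_c(s_c-s)\geq2s\,(A-ks^2)\geq0 .
\]
The second inequality keeps only the pairs that contain a fixed minimizing index. The third uses $s_c+s\leq1$ for every other index. In particular, $D\geq0$.

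If $s\geq1/(2k)$, then $\sum_c|v_c|\leq kD_0+k\rho\leq kD$, and we take $\mu=0$.

If $s<1/(2k)$, let $c_*$ maximize $s_c$. Then $A\leq s_{c_*}\leq1-(k-1)s$. It follows that $k(k-1)s^2\leq ks(1-A)\leq(1-A)/2$, and so $1-A\leq2D_0$. With $\mu=u_{c_*}$, the left side of (\ref{round}) equals
\[
 |m|+\sum_{c\neq c_*}\big(s_c^2-|m|\big)\leq A-s_{c_*}^2\leq A-A^2\leq2D_0\leq kD .
\]
\end{pf}

\section{Activation criterion}

{\bf Theorem 6.} Fix $k\geq2$.

(a) If $G$ is $k$-free, then $\Lambda_k[Q\otimes G^{\otimes n}]=\Lambda_k[Q]$ for every distribution $Q$ and every $n$.

(b) If $G$ is not $k$-free, then for each $\lambda_0\in[1/k,1)$ there is a distribution $Q$, with alphabets $[k]\times X$ and $[k]\times Y$ for Alice and Bob, such that
\[
 \Lambda_k[Q]\leq\lambda_0<\lambda_k[\U(Q\otimes G)] .
\]

\medskip

\begin{pf}
(a) By induction it suffices to treat $n=1$. Ignoring $G$ gives one inequality. For the other, take a filter $f_c(x',x)$, $g_c(y',y)$ on $Q\otimes G$, and let $N,T$ be the numerator and denominator of its output. Write $\mu_j=\alpha_j\otimes\beta_j$, and define filters on $Q$ by
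\begin{equation}\label{induced}
 f^j_c(x')=\sum_xf_c(x',x)\,\alpha_j(x),\qquad g^j_c(y')=\sum_yg_c(y',y)\,\beta_j(y).
\end{equation}
Let $N_j,T_j$ be the corresponding quantities for these filters. For each symbol $e'$ of Eve in $Q$, apply (\ref{dom}) to
\[
 L_c(x,y)=\sum_{x',y'}f_c(x',x)\,g_c(y',y)\,Q(x',y',e').
\]
Summing over $e'$, and using $\sum_j\mu_j=G_{AB}$ for the denominator, we obtain
\begin{equation}\label{split}
 N\leq\sum_jN_j,\qquad T=\sum_jT_j .
\end{equation}
Hence $N\leq\Lambda_k[Q]\,T$.

\medskip

(b) \emph{Construction.} Take $\Omega$ from Lemma 3, and let $\ell>0$ bound the absolute values of all entries of the $L_{ic}$. The matrices $p_{ia}=L_{ia}+\ell\mathbf 1$ have entries in $[0,2\ell]$. Let $\eta>0$ satisfy $\eta r\ell\leq\min\{\lambda_0/2,\,1-\lambda_0\}$, and put $\theta=\lambda_0-\eta r\ell$. One more upper bound on $\eta$ will be imposed below.

In $Q$, every triple $(a,x,y)\in[k]\times X\times Y$ has weight one. Alice receives $(a,x)$ and Bob receives $(a,y)$. Eve receives a symbol of one of three distinct types:
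\begin{itemize}
\item the pair $(x,y)$, with probability $\theta$;
\item the index $i\in\{1,\ldots,r\}$, with probability $\eta\,p_{ia}(x,y)$;
\item the triple $(a,x,y)$, with the remaining probability.
\end{itemize}
The remaining probability is non-negative because $\theta+2\eta r\ell\leq1$.

\medskip

\emph{With $G$.} The distribution $\U(Q\otimes G)$ has total weight $k$. Symbols of the first type contribute $\theta$ to its secret key fraction, and those of the third type contribute nothing. Therefore
\[
 \lambda_k[\U(Q\otimes G)]=\theta+\eta\sum_{e,i}\min_a\ip{p_{ia}}{G_e}
 =\lambda_0+\eta\sum_e\Omega(G_e)>\lambda_0 .
\]

\emph{Without $G$.} Take any filter on $Q$. For each $a$, apply Lemma 5 to $f_c(a,\cdot)$ and $g_c(a,\cdot)$, and call the resulting objects $m_a$, $v_{ac}$ and $D_a$. Write $v=(v_{ac})$, $|v|=\sum_{a,c}|v_{ac}|$ and $D=\sum_aD_a$. Then
\begin{align*}
 T&=k^2\sum_a|m_a|+|v|+D,\\
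 N&=k\sum_a|m_a|+k\theta\,\Big|\min_c\sum_av_{ac}\Big|+k\eta\sum_i\min_c\sum_a\ip{p_{ia}}{v_{ac}} .
\end{align*}
To see the second identity, note that the contribution of $m_a$ does not depend on $c$, so it comes out of every minimum. What is then left for a symbol of the third type vanishes, because $\min_cv_{ac}=0$. Since $\lambda_0k^2\geq k$ and $\lambda_0=\theta+\eta r\ell$, we get
\begin{equation}\label{main}
 N-\lambda_0T\leq-\theta\,\Delta(v)+\eta\,\Psi(v)-\lambda_0D,
\end{equation}
where
\[
 \Delta(v)=|v|-k\,\Big|\min_c\sum_av_{ac}\Big|\geq0,\qquad
 \Psi(v)=k\sum_i\min_c\sum_a\ip{p_{ia}}{v_{ac}}-r\ell\,|v| .
\]
On non-negative arrays, both functions are Lipschitz for the norm $|\cdot|$, with constant $C=\max\{k+1,\,(2k+1)r\ell\}$. This constant depends neither on $\eta$ nor on the filter.

By Lemma 5 there are a map $\sigma:[k]\to[k]$ and products $\mu_a$ such that the array $\hat v_{ac}=\delta_{c\,\sigma(a)}\mu_a$ satisfies $|v-\hat v|\leq kD$. We claim that
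\begin{equation}\label{claim}
 \Psi(\hat v)\leq Ck\,\Delta(\hat v).
\end{equation}
If $\sigma$ is not onto, all the minima in $\Psi(\hat v)$ vanish, so $\Psi(\hat v)\leq0$. If $\sigma$ is a permutation, then
\[
 \Delta(\hat v)=\sum_a\Big|\mu_a-\min_{a'}\mu_{a'}\Big|\geq\max_a|\mu_a-\mu_1| .
\]
Replacing every $\mu_a$ by $\mu_1$ therefore moves $\hat v$ by at most $k\Delta(\hat v)$. After this replacement $\Psi$ equals $k\,\Omega(\mu_1)$, which is non-positive by (\ref{wit}). This proves (\ref{claim}). Consequently,
\[
 \Psi(v)\leq Ck\,\big(\Delta(v)+CkD\big)+CkD\leq2C^2k^2\,\big(\Delta(v)+D\big).
\]
Choose $\eta$ so that also $2C^2k^2\eta\leq\lambda_0/2$. As $\theta\geq\lambda_0/2$, the right side of (\ref{main}) is then non-positive for every filter. Thus $\Lambda_k[Q]\leq\lambda_0$.
\end{pf}

\medskip

We now recall the criterion of~\cite{MW}. Let $\mathcal F$ be a finite family of filters with two outputs on the alphabets $[2]\times X$ and $[2]\times Y$. One maximizes $2N-T$ for $\U(Q\otimes G)$, over the normalized $Q$ on which every filter in $\mathcal F$ gives $2N-T\leq0$. This becomes a linear program once Eve's symbols in $Q$ are grouped according to which term attains each minimum. (We allow ties, so all its constraints are weak inequalities.) The uniform distribution with a constant Eve is feasible and has value zero. We say that $G$ is \emph{detected} if the maximum is zero for some $\mathcal F$.

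\medskip

{\bf Corollary 7.} The criterion detects $G$ if and only if $G$ is $2$-free. In that case one filter for each product $\mu_j=\alpha_j\otimes\beta_j$ suffices, namely
\begin{equation}\label{family}
 f^j_c(a,x)=\delta_{ca}\,\alpha_j(x),\qquad g^j_c(b,y)=\delta_{cb}\,\beta_j(y).
\end{equation}

\medskip

\begin{pf}
For the matching filter, the filters (\ref{induced}) are those in (\ref{family}). If $G$ is $2$-free, (\ref{split}) gives $2N-T\leq\sum_j(2N_j-T_j)\leq0$ for every feasible $Q$. If $G$ is not $2$-free, take $Q$ from Theorem 6(b) with $\lambda_0=1/2$ and normalize it. It is feasible for every $\mathcal F$, and its value is positive.
\end{pf}

\medskip

The same proof applies at any threshold $\lambda_0\in[1/2,1)$, with detection meaning a non-positive maximum. So the criteria for other thresholds, which are suggested in~\cite{MW}, all detect the same distributions.

\section{Completely bound information}

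Distributions that are $2$-free are also useless for the usual measure of security, at every key length. Suppose that a protocol with local randomness and public discussion outputs keys $c,c'\in[k]$. Let $z$ be Eve's whole view, including the transcript. The \emph{error} of the protocol is the statistical distance
\[
 \frac12\sum_{c,c',z}\Big|P(c,c',z)-\frac{\delta_{cc'}}{k}P(z)\Big| .
\]

{\bf Lemma 8.} Let $G$ be $2$-free and let $Q$ be any normalized distribution. For every protocol that uses $Q\otimes G^{\otimes n}$, there is a protocol that uses only $Q$, with the same key size and no larger error.

\medskip

\begin{pf}
It is enough to remove one copy of $G$. Fix the outputs, the transcript and Eve's symbol in $Q$. The expression inside the absolute value is then $\ip{H}{G_e}$, for a real matrix $H$ that does not depend on $e$.

In the new protocol, Alice draws $j$ with probability $|\mu_j|$ and announces it. The parties sample $x$ and $y$ locally from the product $\mu_j/|\mu_j|$, and continue as before. In the error, $\sum_e|\ip{H}{G_e}|$ is replaced by $\sum_j|\ip{H}{\mu_j}|$. The latter is no larger, by (\ref{dom}) with $L_1=H$ and $L_2=-H$.
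\end{pf}

\medskip

In particular, a $2$-free distribution is not distillable. Adapting a term that~\cite{MW} proposes for quantum states, we say that it has \emph{completely bound information} if its secrecy cost is positive. The next theorem shows that such distributions exist.

\medskip

{\bf Theorem 9.} For every $k\geq2$ there is a distribution with $|X|=|Y|=k+1$ and $|E|=k+2$ which is $k$-free but not $(k+1)$-free. It has completely bound information, and it activates $\Lambda_{k'}$ if and only if $k'>k$.

\medskip

\begin{pf}
We omit the overall normalization. For $j,x\in[k+1]$ let $\alpha_j(x)=2-\delta_{jx}$, and put $\mu_j=\alpha_j\otimes\alpha_j$ and $S=\sum_j\mu_j$. Then $S(x,y)=4k+\delta_{xy}$. Define
\[
 G_0=\frac1kS,\qquad G_i=\frac{k-1}{k}\,(S-k\mu_i)\quad\text{for }i\in[k+1].
\]
These matrices are non-negative, because the entries of $\mu_i$ are at most $4$. They sum to $S$, and they satisfy
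\begin{equation}\label{rel}
 \mu_j=\frac1{k-1}\sum_{i\in[k+1]\setminus\{j\}}G_i,\qquad G_0=\frac1{k-1}\sum_{i\in[k+1]}G_i .
\end{equation}

Every function $\varphi:[k+1]\to[k]$ identifies two values, say $1$ and $2$. So it suffices for Eve to simulate $j$ with these two values merged. For each of the $k-1$ values $j\geq3$, set $t(j|e)=1/(k-1)$ if $e\notin\{0,j\}$, and $t(j|e)=0$ otherwise. Give the remaining probability to the merged value. By (\ref{rel}), output $j$ has slice $\mu_j$, and so the merged output has slice $\mu_1+\mu_2$. Hence $G$ is $k$-free.

The vectors $\alpha_j$ are linearly independent, since the matrix $(2-\delta_{jx})$ has eigenvalues $2k+1$ and $-1$. Therefore the rank of $\sum_jc_j\mu_j$ is the number of non-zero $c_j$. It follows that the only products in the span of the slices are multiples of the $\mu_j$. By Lemma 4(a), to show that $G$ is not $(k+1)$-free it is enough to show that it is not free.

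Suppose that some channel turns the slices into products, and merge the outputs with proportional slices. The merged slices are multiples of the linearly independent $\mu_j$ and sum to $S$. Hence the merged channel satisfies $\sum_et(j|e)G_e=\mu_j$ for every $j$. By (\ref{rel}), the matrices $G_1,\ldots,G_{k+1}$ form a basis of the span of the $\mu_j$. Comparing coefficients of $G_j$ gives $t(j|j)+t(j|0)/(k-1)=0$. So $t(j|0)=0$ for all $j$, which is impossible for a channel.

The last sentence of the theorem now follows from Theorem 6.
\end{pf}

\medskip

For $k=2$ the normalized slices are
\[
 \frac1{150}\begin{pmatrix}9&8&8\\8&9&8\\8&8&9\end{pmatrix},\quad
 \frac1{150}\begin{pmatrix}7&4&4\\4&1&0\\4&0&1\end{pmatrix},\quad
 \frac1{150}\begin{pmatrix}1&4&0\\4&7&4\\0&4&1\end{pmatrix},\quad
 \frac1{150}\begin{pmatrix}1&0&4\\0&1&4\\4&4&7\end{pmatrix}.
\]
This distribution has positive secrecy cost. The linear program of~\cite{MW} certifies that it is not distillable, using the three filters (\ref{family}) with $\alpha_j=\beta_j$ equal to $(1,2,2)$, $(2,1,2)$ and $(2,2,1)$.

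\medskip

Two ingredients of this construction come from earlier work. For $k=2$, the underlying pair of channels is Example 18 of Bertschinger and Rauh~\cite{BR}, who also report that the separation of the $k$-decision orders goes back to unpublished work of Stein. The idea of forcing $J$, by placing the slices in a space with few products, is taken from~\cite{PGR}.

\section{Activation with long keys}

By Lemma 4(b) and Theorem 6(b), one copy of any distribution with positive secrecy cost activates $\Lambda_k$ as soon as $k\geq2^{|E|}$. The gain obtained in that way may be small. We now amplify it with an adaptive test, in the spirit of adversarial hypothesis testing~\cite{BHLP}. Write $\hat G_{\mathbf e}$ for the distribution of $(\mathbf x,\mathbf y)\in X^n\times Y^n$ under $G^{\otimes n}$, conditioned on $\mathbf e\in E^n$.

\medskip

{\bf Lemma 10.} If $G$ is not free, there is $\xi>0$ with the following property. For every $n$ there is a finite set $\Pi$ of tests $\pi:X^n\times Y^n\to\{0,1\}$ such that, with $\zeta=\exp(-\xi n)$:

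(a) for each product $\mu$ on $X^n\times Y^n$, some $\pi\in\Pi$ has $\ip{\pi}{\mu}\leq\zeta|\mu|$;

(b) with probability at least $1-\zeta$ over $\mathbf e$, all $\pi\in\Pi$ have $\ip{\pi}{\hat G_{\mathbf e}}\geq1-\zeta$.

\medskip

\begin{pf}
Lemmas 4(b) and 3(b) give a function $\Omega$ that satisfies (\ref{wit}). Expanding the sum of minima, we write $\Omega(M)=\min_{H\in\mathcal H}\ip HM$ with $\mathcal H$ finite. Let $K$ bound the absolute values of the entries of these matrices, and put $\xi=\gamma^2/(8K^2)$.

A strategy chooses $H_i\in\mathcal H$, for $i=1,\ldots,n$, as a function of the pairs $(x_1,y_1),\ldots,(x_{i-1},y_{i-1})$. Its test equals one exactly when $\sum_iH_i(x_i,y_i)>0$. Let $\Pi$ be the set of all such tests. We use the Azuma--Hoeffding inequality in the following form. A sum of $n$ variables with values in $[-K,K]$ deviates from the sum of their successive conditional means by $n\gamma/2$ or more, in a given direction, with probability at most $\zeta$.

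Under a normalized product $\mu$, the distribution of $(x_i,y_i)$ given the earlier pairs is again a product. Choose $H_i$ to attain the minimum in $\Omega$ at this distribution. Every conditional mean is then at most $-\gamma$, which gives (a).

The independent variables $\Omega(G_{e_i}/|G_{e_i}|)$ have mean at least $\gamma$. So their sum is at least $n\gamma/2$, except with probability at most $\zeta$. Fix an $\mathbf e$ for which it is. Under $\hat G_{\mathbf e}$ the pairs are independent, and for every strategy the $i$-th conditional mean is at least $\Omega(G_{e_i}/|G_{e_i}|)$. This gives (b).
\end{pf}

\medskip

{\bf Theorem 11.} Let $G$ have positive secrecy cost, and let $\xi$ be as in Lemma 10. Fix $\epsilon\in(0,1)$, an integer $n\geq\xi^{-1}\ln(12/\epsilon)$, and $R\geq1$. For all sufficiently large $k$ there is a distribution $Q$ such that
\[
 \Lambda_k[Q\otimes G^{\otimes n}]\geq1-\epsilon,\qquad\text{whereas}\qquad
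 \Lambda_{k'}[Q]\leq\epsilon\quad\text{for all }k'\geq k/R .
\]

\medskip

\begin{pf}
Take $\Pi$ and $\zeta\leq\epsilon/12$ from Lemma 10. In $Q$, every triple $(a,\mathbf x,\mathbf y)\in[k]\times X^n\times Y^n$ has weight one. Alice receives $(a,\mathbf x)$ and Bob receives $(a,\mathbf y)$. Tests $\pi_1,\ldots,\pi_k$ are drawn independently and uniformly from $\Pi$. Eve receives the list $(\pi_1,\ldots,\pi_k)$ if $\pi_a(\mathbf x,\mathbf y)=1$, and the triple $(a,\mathbf x,\mathbf y)$ otherwise.

The matching filter on $Q\otimes G^{\otimes n}$ yields the fraction
\[
 \mathbb E_{\pi,\mathbf e}\,\min_a\ip{\pi_a}{\hat G_{\mathbf e}}\geq(1-\zeta)^2\geq1-\epsilon .
\]

Now apply any filter with $k'\geq k/R$ outputs to $Q$ alone. For each $a$, define $u_{ac}$, $m_a$ and $w_a$ as in Lemma 5. We discard the $a$ with $w_a=0$, and rescale so that $T=\sum_a|w_a|=1$. The symbols $(a,\mathbf x,\mathbf y)$ contribute at most $k'\sum_a|m_a|\leq1/k'$ to $N$, because $D\geq0$ in Lemma 5. Hence
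\begin{equation}\label{Npi}
 N\leq\frac1{k'}+\mathbb E\,N_\pi,\qquad N_\pi=k'\min_c\sum_a\ip{\pi_a}{u_{ac}}\leq1 .
\end{equation}

Write $|u_{ac}|=|w_a|\,\alpha_{ac}\beta_{ac}$, where $\alpha_{ac}$ and $\beta_{ac}$ are the normalized weights of output $c$ for Alice and for Bob, given $a$. Call $a$ \emph{heavy for $c$} if $\alpha_{ac}>\zeta$. Let $\mathcal A_c$ be the set of such $a$, and put
\[
 d_c=\sum_{a\notin\mathcal A_c}|u_{ac}|+\zeta\sum_{a\in\mathcal A_c}|u_{ac}| .
\]
Then $\sum_cd_c\leq2\zeta$. Each $a$ is heavy for at most $1/\zeta$ outputs, so $\sum_c|\mathcal A_c|\leq k/\zeta\leq Rk'/\zeta$. Put $h=3R/\zeta$. By Markov's inequality, at least $k'/3$ outputs satisfy both $d_c\leq6\zeta/k'$ and $|\mathcal A_c|\leq h$. For each of them, $\mathcal A_c$ meets the sets of at most $h/\zeta$ other outputs. We can therefore select greedily
\[
 q\geq\frac{k'}{3(1+h/\zeta)}
\]
of these outputs with pairwise disjoint sets $\mathcal A_c$. This selection depends only on the filter, and not on the tests.

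For a selected $c$, consider the event that $\ip{\pi_a}{u_{ac}}\leq\zeta|u_{ac}|$ for all $a\in\mathcal A_c$. Each $u_{ac}$ is a product, so by Lemma 10(a) this event has probability at least $|\Pi|^{-h}$. The $q$ events are independent, and any one of them implies $N_\pi\leq k'd_c\leq6\zeta$. Now (\ref{Npi}) gives
\[
 N\leq6\zeta+\frac1{k'}+\big(1-|\Pi|^{-h}\big)^q .
\]
The first term is at most $\epsilon/2$. Neither $\Pi$ nor $h$ depends on $k$. So the other two terms tend to zero as $k\to\infty$, uniformly over filters and over $k'\geq k/R$.
\end{pf}

\medskip

Note that $n$ does not depend on $R$. A fixed number of copies of any distribution with bound information can therefore add arbitrarily many bits to the longest key that can be filtered, with fraction at least $1-\epsilon$, from a suitable $Q$.

\section{Remarks}

Theorem 11 applies to completely bound information as well, and this is consistent with Lemma 8. The fraction $\lambda_k$ is the probability that the key is \emph{perfect}. It vanishes if Eve can always rule out a single value of the key, whereas for large $k$ such knowledge hardly affects the statistical distance. The activation in Theorem 11 concerns perfect secrecy, and makes no claim about the ordinary key rate.

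\medskip

The slices of the example in~\cite{PGR} span a plane that contains just two products, up to scalars, and the example has positive secrecy cost. By Lemma 4(a) it is not $2$-free. Hence no choice of $\mathcal F$ makes the linear program detect it, and one copy of it activates the secret \emph{bit} fraction at every threshold in $[1/2,1)$. This answers the activation question of~\cite{PGR} in the single-copy sense of~\cite{HHH99,MW}.

\medskip

By (\ref{member}) and Carath\'eodory's theorem, a $k$-free distribution has a suitable decomposition with at most $r'+1$ products. For rational $G$ the half-spaces in Lemma 3 can be computed, so being $k$-free is the solvability of an explicit finite system of polynomial inequalities. It is therefore decidable whether the criterion detects a given rational $G$, although the criterion ranges over all finite families of filters.

\section{Conclusion}

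We have characterized, for each key size, the finite distributions that can raise the extractable secret key fraction of another distribution. The criterion of Masanes and Winter detects exactly the $2$-free distributions, and these include bound information. The $k$-free distributions form a strictly decreasing sequence of classes, whose intersection consists of the distributions with zero secrecy cost.

\medskip

The auxiliary distributions $Q$ that we construct are themselves distillable from many copies, since Alice and Bob share the value $a$ and Eve does not always know it. We have not settled whether two non-distillable bipartite distributions can have a distillable product~\cite{PA}. By Lemma 8, neither member of such a pair can be $2$-free.

\end{document}
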